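# Overfitting at the End of the LDA Solution Path: A Distribution-Free Bound with a Sharp Exponent for Two-Class $L_1$ Classifiers

Claude

*Autonomous unpublished manuscript*

LdaPath performs sparse Linear Discriminant Analysis (LDA) by regression with an $L_1$ penalty. On high-dimensional data, its solution path ends at a classifier that fits every training label exactly. We ask how harmless this fit can be when some labels are wrong. Consider $n$ independent examples from any two-class distribution on $\mathbb{R}^d$ with Bayes error $\rho>0$ and label noise bounded away from $1/2$. We prove that, with high probability, the end point of the path has excess classification error at least of order $(cn/(n+d))^{1/\rho+o(1)}$, provided that it exists and is unique. Here $c$ is an absolute constant. The same holds for the hard-margin 1-norm Support Vector Machine (SVM). Under these conditions, neither method can be consistent unless $d/n\to\infty$, however the features are designed. The exponent $1/\rho$ cannot be improved. We construct distributions that approach it when $d$ is at least quasi-polynomial in $n$, and that approach $\lceil 1/\rho\rceil-1$ when $d$ is a large power of $n$. The lower bound follows from an inequality saying that these classifiers memorize labels essentially only through their choice of features. No bound of this kind holds for the exact fit of least $L_2$-norm.

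Categories and Subject Descriptors: I.5.2 [**Pattern Recognition**]: Design Methodology—*Classifier design and evaluation*

General Terms: Theory

Additional Key Words and Phrases: Linear discriminant analysis, basis pursuit, 1-norm SVM, benign overfitting, label noise

## 1. INTRODUCTION

Biological images are often described by more features than there are annotated examples, and the annotations are not always correct. Sparse linear classifiers are attractive for such data, because the selected features can be inspected. With enough features, however, a sparse classifier can reproduce all of the annotations, including the wrong ones.

Ye et al. [2008] showed that multiclass LDA is equivalent to a least squares problem under a rank condition. They added an $L_1$ penalty and called the resulting algorithm LdaPath. They also proved that, once the penalty is removed, all training examples of a class are mapped to one point, an effect known as data piling [Ahn and Marron 2010]. They argued that regularization is therefore necessary. In their experiment on *Drosophila* images, removing it lowered the test accuracy from 87.19% to 77.71%. They closed by noting the resemblance between LdaPath and the 1-norm SVM [Zhu et al. 2003].

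We now know that an exact fit of noisy labels need not be harmful [Bartlett et al. 2020; Muthukumar et al. 2020]. For suitable mixture models, the excess error of the $L_2$ maximum margin classifier is exponentially small in $d/n^2$ [Chatterji and Long 2021]. So piling alone does not show that regularization is necessary. The natural question is whether well-designed features can also make the end of an $L_1$ path harmless.

Earlier analyses of $L_1$ interpolation assume a model for the features. For regression with Gaussian features, Chatterji and Long [2022] proved a lower bound for all sparse interpolators, which is the result closest in spirit to ours. Wang et al. [2022] found the exact rate for isotropic Gaussian features. For classification with Gaussian features, the maximum $L_1$-margin classifier was analyzed by Liang and Sur [2022] and by Stojanovic et al. [2024]. The latter showed that it can be consistent under label noise when $d/n\to\infty$. Barzilai and Shamir [2026] treat regression beyond Gaussian inputs, and give a distribution on which $L_1$ interpolation fails.

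Lower bounds for essentially all feature distributions are known for the squared loss [Holzmüller 2021; Ghosh and Belkin 2023]. They do not bound the classification error, since a score can be far from its target and still have the correct sign.

In this paper, we answer the question for two classes. Our main results are the following:

(1) For every distribution, the end point of LdaPath and the 1-norm SVM, whenever they are unique, satisfy with high probability
$$m\ln\frac1\varepsilon\;\le\;\ln\binom dq+O(n).$$
Here $q$ is the number of selected features, $m$ is the number of wrong labels fitted, and $\varepsilon$ is the probability that a new example is mislabeled and the classifier agrees with the wrong label.

(2) If the Bayes error is $\rho$ and the noise is bounded away from $1/2$, the versions that fit all labels therefore have excess error at least of order $(cn/(n+d))^{1/\rho+o(1)}$.

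(3) For every $\rho\in(0,1/2)$, the exponent $1/\rho$ is best possible for both methods. The examples that approach it have $d\ge n^{c_0\ln n}$.

The inequality in (1) has the form of the space bound for a Bloom filter [Bloom 1970; Carter et al. 1978]: storing $m$ items with false positive rate $\varepsilon$ takes about $m\log_2(1/\varepsilon)$ bits. Here the set of selected features is the memory. The real-valued weights contribute only $O(n)$ bits, although they have unlimited precision. This is a consequence of $L_1$ optimality, and we show that it fails for the exact fit of least $L_2$-norm.

## 2. METHODS

The training set consists of $n$ independent examples $(x_i,y_i)$ from a distribution $P$ on $\mathbb{R}^d\times\{-1,1\}$. Let $y^*(x)$ be the Bayes label. We call an example *mislabeled* if $y\ne y^*(x)$, and *clean* otherwise. The Bayes error is $\rho=P(y\neq y^*(x))$. We say that $P$ has *noise level* $\bar\rho<1/2$ if $P(y\ne y^*(x)\mid x)\le\bar\rho$ for all $x$.

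For $f(x)=w^Tx+b$, the excess error is $\mathcal E(f)=P(yf(x)\le0)-\rho$. Conditioning on $x$ gives
$$(1-2\bar\rho)\,P(y^*(x)f(x)\le 0)\;\le\;\mathcal E(f)\;\le\;P(y^*(x)f(x)\le0).\tag{1}$$

### 2.1 An Overview of LdaPath and the 1-Norm SVM

We study three problems in the variables $(w,b)$:
$$\min\ \|w\|_1\quad\text{subject to } y_if(x_i)=1\text{ for all } i,\tag{P1}$$
$$\min\ \|w\|_1\quad\text{subject to } y_if(x_i)\ge1\text{ for all } i,\tag{P2}$$
$$\min\ \|w\|_1+C\sum_{i=1}^n\max\{0,1-y_if(x_i)\},\quad C>0\text{ fixed}.\tag{P3}$$

LdaPath runs a Lasso regression of each column of a centered class indicator matrix on the centered data, using the LARS algorithm [Efron et al. 2004]. For two classes, each column is an affine function of the label vector, and centering amounts to an unpenalized intercept. Hence, if (P1) has a unique solution $f$, the path ends at multiples of its weight vector. The training set then piles onto two points, and the nearest-neighbor rule in the reduced space is the sign of $f$.

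The exact fit of least $L_2$-norm also piles the training set. It is the least squares form of Uncorrelated LDA (ULDA) in Ye et al. [2008]. When $d\ge n$, it generally differs from the end point of the LARS path.

Problems (P2) and (P3) are the hard-margin and soft-margin 1-norm SVM. Problem (P2) is also the margin problem associated with boosting [Rosset et al. 2004].

Let $v=(w,b)$ and $z_i=y_i(x_i,1)$. Each problem minimizes $\|w\|_1+\sum_i\phi(z_i^Tv)$, where $\phi$ is a polyhedral convex function, equal to $+\infty$ where a constraint is violated. A minimizer is always understood to have a finite objective value. To handle ties, we also use the *weighted problem*
$$\min_v\ \|v\|_\omega+\sum_i\phi(z_i^Tv),\qquad \|v\|_\omega=\sum_{j=1}^{d+1}\omega_j|v_j|.\tag{2}$$
The original problem has $\omega=\omega^0=(1,\dots,1,0)$. We call $\omega\in(0,\infty)^{d+1}$ *generic* if, for every sample size from $0$ to $n$, problem (2) almost surely has at most one minimizer. The next lemma is proved in Appendix A.

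**LEMMA 2.1.** *(a) For every $P$, Lebesgue-almost every $\omega$ is generic.*

*(b) Fix a training set for which the original problem has a minimizer. If $\omega\ge0$ is close enough to $\omega^0$, then (2) has a minimizer, and each of its minimizers solves the original problem.*

### 2.2 Exchanging Training Examples

All terms in (2) are polyhedral, so the subdifferential sum rule applies [Rockafellar 1970, Section 23]. Thus $v$ is a minimizer if and only if there are *multipliers* $\alpha_1,\dots,\alpha_n$ with
$$\sum_i\alpha_iz_i\in\partial\|v\|_\omega,\qquad -\alpha_i\in\partial\phi(z_i^Tv)\ \text{ for all } i.\tag{3}$$
In all three problems, if $z_i^Tv\ne1$, then $\alpha_i$ is determined by the sign of $z_i^Tv-1$. The *pattern* of $v$ is the list of signs, in $\{-,0,+\}$, of the $d+1$ numbers $v_j$ and the $n$ numbers $z_i^Tv-1$.

We compare two training sets whose classifiers each fit their own examples and reject those of the other. The proof is in Appendix B.

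**LEMMA 2.2.** *Let $(z_i)$ and $(z_i')$ be training sets that agree outside a nonempty index set $D$. Let $v$ and $v'$ be corresponding minimizers of (2), with multipliers $\alpha$ and $\alpha'$. Suppose that*
$$z_i^Tv>0\ge z_i^Tv'\quad\text{and}\quad z_i'^Tv'>0\ge z_i'^Tv\qquad\text{for all } i\in D.\tag{4}$$

*(a) If $\alpha_i>0$ and $\alpha_i'>0$ for all $i\in D$, then $v$ and $v'$ have different patterns.*

*(b) If $\alpha_i\le0$ and $\alpha_i'\le0$ for all $i\in D$, then $v$ and $v'$ are two distinct minimizers for the common examples $(z_i)_{i\notin D}$.*

Informally, memorized examples with positive multipliers can be identified from the pattern, once the other examples are known. Those with nonpositive multipliers can be identified from the other examples alone.

Splitting by the sign of the multiplier parallels the split into upward and downward edges in Seidel's [1995] proof of the asymptotic Upper Bound Theorem for polytopes. Part (b) plays the role of a sample compression argument [Littlestone and Warmuth 1986].

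Now fix any measurable set $\mathcal A$ of labeled examples, such as the set of mislabeled examples. Define
$$\mathcal A_f=\{(x,y)\in\mathcal A: yf(x)>0\},\qquad \varepsilon(f)=P(\mathcal A_f).$$
A sampling argument in the style of Clarkson and Shor [1989] turns Lemma 2.2 into a probability bound. The proof is in Appendix C.

**LEMMA 2.3.** *Fix a generic $\omega$, a nonempty $I\subseteq\{1,\dots,n\}$, a pattern $\sigma$, and $t>0$. Consider the event that (2) has a minimizer $f$ with $\varepsilon(f)\le t$ and $(x_i,y_i)\in\mathcal A_f$ for all $i\in I$. Define two subevents:*

- *$E^+(I,\sigma,t)$: in addition, $f$ has pattern $\sigma$ and a multiplier vector that is positive on $I$;*
- *$E^-(I,t)$: in addition, $f$ has a multiplier vector that is nonpositive on $I$.*

*Each of them has probability at most $(4t)^{|I|}$.*

### 2.3 The Cost of Fitting Wrong Labels

Let $m(f)$ be the number of training examples in $\mathcal A_f$, and let $q(f)$ be the number of nonzero entries of $w$. Our main result is proved in Appendix D.

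**THEOREM 2.1.** *Let $P$ be any distribution on $\mathbb{R}^d\times\{-1,1\}$, let $\mathcal A$ be any measurable set, and let $\delta\in(0,1)$. Fix one of the problems (P1), (P2), (P3). With probability at least $1-\delta$, if the problem has a unique minimizer $f$, then*
$$\varepsilon(f)^{m(f)}\;\ge\;\frac{\delta^2}{24\cdot192^{\,n}\binom{d}{q(f)}},\tag{5}$$
*where $0^0=1$. Moreover, $q(f)\le n$.*

The theorem needs no independence, moment, density or rank assumption on the features. Uniform convergence bounds for sparse halfspaces become informative only when $m(f)$ is large compared with $q(f)$. At the end of the path, typically $m(f)\approx\rho n$ and $q(f)\approx n$.

Solutions of (P1) and (P2) fit every mislabeled example, which gives the following bound.

**COROLLARY 2.1.** *Let $P$ have Bayes error $\rho>0$ and noise level $\bar\rho<1/2$, and let $0<\rho'<\rho$. Fix (P1) or (P2). With probability at least $1-5e^{-n/2}-e^{-2(\rho-\rho')^2n}$, if the problem has a unique minimizer $f$, then*
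$$\mathcal E(f)\;\ge\;(1-2\bar\rho)\left(\frac{n}{1500\,(n+d)}\right)^{1/\rho'}.$$

PROOF. Let $\mathcal A$ be the set of mislabeled examples. Take $\delta=5e^{-n/2}$; if $\delta\ge1$, there is nothing to prove. For $q\le n$ we have $\binom dq\le\binom{n+d}{n}\le(e(n+d)/n)^n$. Since $192e^2<1500$, inequality (5) gives
$$\varepsilon(f)^{m(f)}\ge\left(\frac{n}{1500(n+d)}\right)^n.$$
Here $m(f)$ is the number of mislabeled training examples. By Hoeffding's inequality, it is at least $\rho'n$ except with probability $e^{-2(\rho-\rho')^2n}$. Finally, $y^*(x)f(x)<0$ on $\mathcal A_f$, so (1) gives $\mathcal E(f)\ge(1-2\bar\rho)\varepsilon(f)$. □

For fixed $\rho$ and $\bar\rho$, the excess error is thus bounded away from zero when $d=O(n)$. When $d$ is polynomial in $n$, it decays at best polynomially.

## 3. EXAMPLES

In this section, we construct distributions that show the exponent in Corollary 2.1 to be sharp. We then compare the end point of LdaPath with ULDA.

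### 3.1 Prescribing the Selected Features

We first need a way to control which features are selected. Take a finite probability space of *profiles*, a finite list of real functions $g$ on it, and a *cost* $\kappa(g)\ge0$ for each function. Choose $0<\tau\le1/n$ such that $\tau(\kappa(g)+n\max|g|)<1$ for every $g$. Draw a vector $u$ of one of three types:

| type | probability | $u_1$ | $u_2$ | coordinate $g$ |
|---|---|---|---|---|
| anchor | $n^{-1/2}$ | $1$ | $0$ | $0$ |
| gauge | $n^{-1/2}$ | $1-2n$ | $1$ | $1-\tau\kappa(g)$ |
| ordinary | $1-2n^{-1/2}$ | $1/2$ | $0$ | $g(\text{random profile})$ |

Pad $u$ with zeros up to dimension $d$. Let $x=y^*u$, where $y^*$ is an independent uniform sign. Anchors and gauges have label $y^*$. The label of an ordinary example is flipped independently with probability $\bar\rho=\rho/(1-2n^{-1/2})$. For large $n$ we have $\bar\rho<1/2$. The Bayes error is then $\rho$, and the Bayes rule is linear, because $u_1+2nu_2>0$.

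For an ordinary training example $i$, let $e_i=1$ if it is clean and $e_i=-1$ otherwise. Write $g(i)$ for the value of $g$ on its profile. Given *prices* $\lambda_i\in(0,1]$, the *payoff* of $g$ is
$$\pi(g)=\sum_{i\text{ ordinary}}\lambda_ie_ig(i).$$
Call $g$ *tight* if $\pi(g)=\kappa(g)$. Call weights $(w_g)$ *admissible* if they are nonnegative, vanish unless $g$ is tight, and satisfy
$$\tfrac12+\sum_gw_g\,g(i)=e_i\qquad\text{for every ordinary } i.\tag{6}$$

The following lemma is proved in Appendix E.

**LEMMA 3.1.** *Suppose that the training set contains a gauge and anchors of both signs. Suppose also that, for some prices, $\pi(g)\le\kappa(g)$ for all $g$ and there are admissible weights with sum at most $2n$. Then (P1) and (P2) have minimizers. Every minimizer $f$ has admissible weights $(w_g)$, is determined by them, and has $b=0$. It satisfies $y^*f=1$ on anchors and gauges, and $y^*f=\frac12+\sum_gw_gg$ on ordinary examples.*

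### 3.2 Sharpness of the Exponent

To approach the bound, almost every training example must contribute a selected feature, and almost all the information in these selections must serve to recognize mislabeled examples. We arrange that the feature selected for a clean example also tests random tags carried by some mislabeled examples. A new example is misclassified only if it passes all the tests attached to one mislabeled example. The details are in Appendix F.

**THEOREM 3.1.** *Let $0<\rho<1/2$ and $\xi>0$. There is a constant $c_0$ such that the following holds for all large $n$.*

*(a) For every $d\ge n^{c_0\ln n}$, there is a distribution on $\mathbb{R}^d\times\{-1,1\}$ with Bayes error $\rho$, noise level $\rho+o(1)$ and a linear Bayes rule, for which, with probability $1-o(1)$, each of (P1) and (P2) has a unique minimizer $f$, and*
$$\mathcal E(f)\le d^{-1/\rho+\xi}.$$

*(b) For every $d\ge n^{c_0}$, the same holds with $\lceil1/\rho\rceil-1$ in place of $1/\rho$ in the exponent.*

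Together with Corollary 2.1, part (a) determines the best case. Fix $\rho<\bar\rho<1/2$ and let $\ln d/(\ln n)^2\to\infty$. Over distributions that give a unique minimizer with high probability, the smallest excess error achievable with high probability by either method is $d^{-1/\rho+o(1)}$.

### 3.3 Comparison with ULDA

Theorem 2.1 cannot be derived from piling, dimension and sparsity of order $n$ alone.

**PROPOSITION 3.1.** *Let $0<\rho<1/2$, let $n$ be large, and let $d=2n^3+1$. For every $\eta>0$, there is a distribution with Bayes error $\rho$ and noise level $\rho+o(1)$ such that, with probability $1-o(1)$ uniformly in $\eta$, the exact fit of least $\|w\|_2$ exists, has at most $2n+1$ nonzero weights, and has excess error at most $\eta$.*

PROOF. Let $x=y^*u$ as before. With probability $n^{-1/2}$, $u$ is the noise-free anchor $(1,0,\dots,0)$. Otherwise $u_1=T>1$, one of $n^3$ coordinate pairs is chosen uniformly and set to $(\cos\vartheta,\sin\vartheta)$ for a uniform angle $\vartheta$, and all other coordinates are zero. In this case the label is flipped with probability $\rho/(1-n^{-1/2})$.

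With probability $1-o(1)$, anchors of both signs occur and no pair is chosen twice. The anchors force $b=0$ and $w_1=1$. The least-norm weights on the pair of example $i$ are $(e_i-T)(\cos\vartheta_i,\sin\vartheta_i)$, and they are zero on unused pairs. A new example on the pair of example $i$ has
$$y^*f=T-(T-e_i)\cos(\vartheta-\vartheta_i),$$
and all other new examples have $y^*f>0$. By (1), $\mathcal E(f)\le\arccos(T/(T+1))$, which is at most $\eta$ for large $T$. □

On the same training sets, (P1) almost surely has a unique solution: in each pair it uses the coordinate of larger absolute value. Corollary 2.1 therefore applies to it for every $T$.

## 4. DISCUSSION

We have shown that, for two classes, a unique end point of LdaPath cannot fit wrong labels for free on any distribution. The same inequality governs the 1-norm SVM, and the same examples show that its exponent is sharp for both methods. This gives a precise form to the warning of Ye et al. [2008] about the end of the path, and to the resemblance they noted. The reason differs from the one they suggested: ULDA piles the data just as completely, yet it obeys no such bound.

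The results have several limits. The constants are not optimized, and the bound is too small to account numerically for the loss of accuracy seen on the image data. For polynomial $d$, we locate the best exponent only between $\lceil1/\rho\rceil-1$ and $1/\rho$. For bounded $d/n$, we have no matching construction.

The proof uses the piecewise linearity of the loss, so it does not cover the interior of the Lasso path. With three or more classes, Theorem 2.1 applies to each one-versus-rest discriminant function of LdaPath separately. It does not bound the error of the combined nearest-neighbor rule. How that error depends on the coding matrix remains open.

## APPENDIX

### A. Proof of Lemma 2.1

PROOF. (a) Fix a sample for which (2) is feasible. The optimal value $V(\omega)$ is finite and concave on $(0,\infty)^{d+1}$, so it is differentiable almost everywhere. For any minimizer $v$, the vector $(|v_j|)_j$ is a supergradient of $V$ at $\omega$. At a point of differentiability, all minimizers therefore have the same absolute values. The midpoint of two minimizers is also a minimizer, so their signs agree as well.

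The set of pairs consisting of a sample and an $\omega$ with more than one minimizer is semialgebraic, and hence measurable. Fubini's theorem, applied for each sample size, proves (a).

(b) Let $L$ be the original objective and $S$ its set of minimizers. Since $L$ is polyhedral, the error bound of Hoffman [1952] gives $\epsilon_0>0$ with
$$L(v)-\min L\ge\epsilon_0\,\mathrm{dist}_1(v,S)\quad\text{for all } v.$$
The weighted objective is polyhedral, feasible and bounded below, so it attains its minimum. It differs from $L$ by a function whose Lipschitz constant in the 1-norm is at most $\|\omega-\omega^0\|_\infty$. If this constant is less than $\epsilon_0$, then moving from $v\notin S$ to a nearest point of $S$ strictly decreases the weighted objective. □

### B. Proof of Lemma 2.2

PROOF. Let $h=\sum_{i\in D}\alpha_iz_i$ and $h'=\sum_{i\in D}\alpha_i'z_i'$. Set $\Delta=(h-h')^T(v-v')$. Then
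$$\Delta=\sum_{i\in D}\alpha_i\,z_i^T(v-v')+\sum_{i\in D}\alpha_i'\,z_i'^T(v'-v).\tag{7}$$
By (4), every multiplier in (7) has a strictly positive coefficient.

(a) Here $\Delta>0$. Let $\zeta=\sum_{i=1}^n\alpha_iz_i$ and $\zeta'=\sum_{i=1}^n\alpha_i'z_i'$. Then also
$$\Delta=(\zeta-\zeta')^T(v-v')-\sum_{i\notin D}(\alpha_i-\alpha_i')\,z_i^T(v-v').$$
Suppose that the patterns agree. For each $j$, either $v_j=v_j'=0$, or $\zeta_j=\zeta_j'=\omega_j\,\mathrm{sign}(v_j)$ by (3). So the first term vanishes. For each $i\notin D$, either $z_i^Tv=z_i^Tv'=1$, or $\alpha_i=\alpha_i'$. So the sum vanishes too. This contradicts $\Delta>0$.

(b) Let $L_0$ be the objective (2) for the common examples. By (3), $h\in\partial L_0(v)$ and $h'\in\partial L_0(v')$. Monotonicity of the subdifferential gives $\Delta\ge0$. All terms in (7) are nonpositive, so $\alpha_i=\alpha_i'=0$ on $D$. Hence $h=h'=0$, and both $v$ and $v'$ minimize $L_0$. They are distinct by (4). □

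### C. Proof of Lemma 2.3

PROOF. Let $E$ be either event. We may assume $t<1/4$. Put $M=\lceil1/t\rceil$. Independently from $P$, draw one example for each $i\notin I$ and $M$ *candidates* for each $i\in I$. A *selection* chooses one candidate for each $i\in I$. Each of the $M^{|I|}$ selections gives a training set with law $P^n$. Since $\omega$ is generic, almost surely none of these training sets, and none of their subsets, has two minimizers.

Call a selection *successful* if its training set lies in $E$ and no unselected candidate lies in $\mathcal A_f$, where $f$ is its minimizer. The $(M-1)|I|$ unselected candidates are independent of $f$, and $\varepsilon(f)\le t$ on $E$. Also $(1-t)^{M-1}\ge(1-t)^{1/t}\ge1/4$. A given selection is therefore successful with probability at least $4^{-|I|}\Pr(E)$.

Suppose that two different selections are successful, with minimizers $f$ and $f'$. Let $D\subseteq I$ be the set of indices at which they differ. For $i\in D$, the candidate of the first selection lies in $\mathcal A_f\subseteq\mathcal A$, but not in $\mathcal A_{f'}$. Thus $z_i^Tv>0\ge z_i^Tv'$. By symmetry, (4) holds.

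If $E=E^+$, this contradicts Lemma 2.2(a), because both patterns equal $\sigma$. If $E=E^-$, Lemma 2.2(b) gives two minimizers for the common examples, which almost surely does not happen. So almost surely at most one selection is successful. Taking expectations gives $M^{|I|}4^{-|I|}\Pr(E)\le1$, and hence $\Pr(E)\le(4t)^{|I|}$. □

### D. Proof of Theorem 2.1

PROOF. First fix a generic $\omega$. There are $3\cdot3^n2^q\binom dq$ patterns in which $w$ has $q$ nonzero entries. For each such pattern $\sigma$ and each nonempty $I$, apply Lemma 2.3 to $E^+(I,\sigma,t)$, with $t$ defined by
$$(4t)^{|I|}=\delta_q:=\frac{\delta}{12\cdot6^n4^q\binom dq}.$$
These events have total probability at most $\sum_{q\ge0}2^{-q}\delta/4=\delta/2$. Next apply the lemma to each $E^-(I,t)$, with $(4t)^{|I|}=\delta/2^{n+1}$. These events also have total probability at most $\delta/2$.

Suppose that none of the events occurs, and let $f$ minimize (2) with multipliers $\alpha$. Split the indices of the training examples in $\mathcal A_f$ into $I_+$, where $\alpha_i>0$, and $I_-$, where $\alpha_i\le0$. Then
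$$(4\varepsilon(f))^{|I_+|}\ge\delta_{q(f)},\qquad(4\varepsilon(f))^{|I_-|}\ge\delta/2^{n+1}.$$
For an empty index set, the inequality is trivial. Multiplying the two, we find that with probability at least $1-\delta$, any minimizer of (2) satisfies
$$(4\varepsilon(f))^{m(f)}\ge\frac{\delta^2}{24\cdot12^n\,4^{q(f)}\binom d{q(f)}}.\tag{8}$$

By Lemma 2.1(a), there is a sequence of generic weights converging to $\omega^0$. Suppose that the original problem has a unique minimizer and that it violates (8). By Lemma 2.1(b), it also minimizes (2) for all but finitely many weights in the sequence. Fatou's lemma shows that this has probability at most $\delta$.

Finally, let $f$ be a unique minimizer. If $q(f)>n$, some nonzero vector supported on the selected features is orthogonal to every $x_i$. Adding a small multiple of it to $w$ leaves the fitted values unchanged and changes $\|w\|_1$ linearly. This contradicts optimality or uniqueness. Thus $q(f)\le n$. Since also $m(f)\le n$, inequality (8) implies (5). □

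### E. Proof of Lemma 3.1

PROOF. Take admissible weights with sum at most $2n$, and put
$$b=0,\qquad w_1=1,\qquad w_2=2n-\sum_gw_g(1-\tau\kappa(g))\ge0.$$
Give the padding coordinates weight zero. This point is feasible for (P1).

Note that $z_i=(e_iu_i,y_i)$, where $u_i$ is the vector $u$ of example $i$, and $e_i=1$ for anchors and gauges. Set $\alpha_i=\tau\lambda_i$ on ordinary examples. Set $\alpha_i=1$ on one gauge, with label $y_0$. Assign $a_+$ and $a_-$ to one anchor of each sign, and zero to all remaining examples. Choose $a_\pm$ so that
$$a_++a_-=2n-\tfrac\tau2\sum_i\lambda_ie_i,\qquad a_+-a_-=-y_0-\tau\sum_i\lambda_iy_i.$$
Both numbers are positive, since $\tau n\le1$ and $n\ge3$.

The vector $\zeta=\sum_i\alpha_iz_i$ has $\zeta_1=\zeta_2=1$. It vanishes on the intercept and on the padding, and
$$\zeta_g=1-\tau(\kappa(g)-\pi(g))\in(0,1].$$
Every point feasible for (P2), and hence every point feasible for (P1), satisfies
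$$\|w\|_1\ge\zeta^Tv=\sum_i\alpha_iz_i^Tv\ge\sum_i\alpha_i.$$
The point constructed above attains equality throughout, so every minimizer does too.

Equality in the first step forces $w\ge0$, with $w_j=0$ unless $\zeta_j=1$. Equality in the last step forces $z_i^Tv=1$ whenever $\alpha_i>0$. The anchors then give $b=0$ and $w_1=1$, the ordinary examples give (6), and the gauge determines $w_2$. □

### F. Proof of Theorem 3.1

PROOF. We use the distribution of Section 3.1. A profile consists of a uniformly distributed *cell* and a family of *tags* $h_a$, all independent and uniform on finite ranges. For a cell $c$, a tag index $a$ and a value $l$, define the *probe*
$$\psi^\theta_{c,a,l}=\begin{cases}-\theta&\text{if the cell is } c\text{ and } h_a=l,\\ K&\text{if the cell is } c\text{ and } h_a\ne l,\\0&\text{otherwise.}\end{cases}$$
Let $\chi_a$ be one half of the indicator of cell $a$.

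In both parts, the number of cells divided by $n^2$ tends to infinity. So, with probability $1-o(1)$, no cell holds two training examples, and the training set contains a gauge and both anchors. We assume this from now on.

Mislabeled examples will have price $1$, and clean examples will have price at most $p$. A probe *matches* if its cell holds a mislabeled training example with $h_a=l$. A matching probe has payoff $\theta$, and any other probe has payoff at most $pK$. If cell $a$ holds a clean example, the payoff of $\chi_a$ is half its price. Otherwise, that payoff is at most zero.

**(a)** *The features.* Let $\beta\in(0,1)$ be small. Take $B=\lfloor n/(c_1\ln n)\rfloor$ blocks of $n^2$ cells each. Put $\mu=n/B$ and $R=\lfloor(1+\beta)\rho\mu\rfloor$. For a large constant $c_1$, Chernoff's bound shows that, with probability $1-o(1)$, every block holds at most $R$ mislabeled examples and at least $(1-\beta)(1-\rho)\mu$ clean ones.

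There is a tag $h_0$ with $H^R$ values, and for each cell $a$ a tag $h_a$ with $H$ values. Set
$$K=2,\qquad\theta=\frac1{2n},\qquad p=\frac\theta3,\qquad p_j=p\Big(1-\frac j{2R}\Big)\quad(0\le j\le R).$$
The list contains two kinds of functions:

- all probes $\psi^1_{c,0,l}$, with cost $1$;
- all functions $\chi_a+\sum_{c\in G}\psi^\theta_{c,a,l_c}$, with cost $p_{|G|}/2+|G|\theta$, where $G$ is a set of at most $R$ other cells in the block of $a$.

*The tight functions.* In a block with $r$ mislabeled examples, give each clean example the price $p_r$. A function of the first kind is tight if it matches, and has payoff at most $2p<1$ otherwise.

Consider a function of the second kind in such a block. If one of its probes does not match, then
$$\kappa(g)-\pi(g)\ge\tfrac12(p_{|G|}-p_r)+\theta-2p\ge\theta-\tfrac94p>0.$$
If all of its probes match, then $|G|\le r$, and so $\kappa(g)\ge\pi(g)$. Equality holds exactly when $|G|=r$ and cell $a$ holds a clean example.

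There is thus exactly one tight function for each ordinary training example, and (6) has a unique admissible solution. The function of a clean example has weight $1$. The function of a mislabeled example has weight $3/2-n'\theta\in[1,3/2]$, where $n'$ is the number of clean examples in its block. By Lemma 3.1, (P1) and (P2) have the same unique minimizer $f$.

*The error.* A new ordinary example has $y^*f=1/2$ in an empty cell, and $y^*f=1$ in the cell of a clean example. In the cell of a mislabeled example, $y^*f$ equals $-1$ plus at least $2$ for each tested tag on which the two examples differ. The tested tags are $h_0$ and $n'$ distinct tags $h_a$. By (1),
$$\mathcal E(f)\le H^{-R-(1-\beta)(1-\rho)\mu}\le(H^R)^{-\frac{1-\beta}{(1+\beta)\rho}}.$$

The number of coordinates is at most $3n^{3+2R}H^R$. Let $H$ be the largest integer for which this quantity is at most $d$. Since $R=O(\ln n)$, for $d\ge n^{c_0\ln n}$ and large $c_0$ we have $H\ge1$ and
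$$H^R\ge\frac{d}{3\cdot2^Rn^{3+2R}}\ge d^{1-\beta}.$$
Choosing $\beta$ small in terms of $\xi$ and $\rho$ proves (a).

**(b)** *The features.* Let $\nu=\lceil1/\rho\rceil-1$, so that $2\le\nu<1/\rho$. Choose $\beta\in(0,1)$ with $T:=\nu-1+\beta<(1-\rho)/\rho$. Take $n^3$ cells, and for each cell $a$ a tag $h_a$ with $H=\lfloor d/(2n^6)\rfloor$ values. Set
$$K=\frac2\beta,\qquad\theta=\frac3{2T},\qquad p=\frac\theta{2K}.$$
The list contains all $\chi_a$, with cost $p/2$, and all $\chi_a+\psi^\theta_{c,a,l}$ with $c\ne a$, with cost $p/2+\theta$. The number of coordinates is at most $2n^6H\le d$.

*The tight functions.* Give clean examples the price $p$. Then $\pi(g)\le\kappa(g)$ for all $g$. Equality holds exactly when cell $a$ holds a clean example and the probe, if there is one, matches.

Equations (6) say that the functions of each clean example have total weight $1$, and that each mislabeled example is probed with total weight $T$. With probability $1-o(1)$, there are at least $T$ times as many clean ordinary examples as mislabeled ones. Spreading the weights evenly then gives admissible weights with sum at most $n$, and Lemma 3.1 applies.

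*The error.* For any minimizer, $y^*f\le0$ is possible only in the cell of a mislabeled example. There $y^*f=-1+(K+\theta)W$, where $W$ is the total weight of the probes on whose tags the two examples differ. So $y^*f\le0$ requires $W<\beta$, and the remaining probes must have total weight greater than $\nu-1$. Each has weight at most $1$, and they test distinct tags. Hence at least $\nu$ of at most $n$ independent tags must agree. For $d\ge n^{c_0}$ and large $c_0$,
$$\mathcal E(f)\le(n/H)^\nu\le(4n^7/d)^\nu\le d^{-\nu+\xi}.$$

*Uniqueness.* Divide the features by factors $\omega_1,\dots,\omega_d$ close to $1$. This amounts to solving (2) with $\omega_{d+1}=0$. There are only finitely many possible training sets, so by Lemma 2.1(b), every new minimizer corresponds to an old one when the factors are close enough to $1$. The argument of Appendix A, with $\omega_{d+1}$ held at zero, shows that $w$ is unique for almost every choice of the factors. Since $b=0$, the minimizer is unique. □
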